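# Finite-sample validity of negative binomial critical values for Šidák-type tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šidák-type tests compare two samples through the sum of a precedence and an exceedance statistic. For fixed threshold ranks, the limiting null distribution is a convolution of two negative binomial laws. We show that the resulting critical values are valid for all sample sizes and all thresholds, at every level up to 0.18, provided the outcomes in which the thresholds cross are pooled. In fact, from one unit above the limiting mean onwards, the tail probabilities increase to their limits, and this margin is best possible. For equal sample sizes, a single coin-tossing random walk dominates the statistics for all amounts of trimming simultaneously. This gives a quick test with data-driven trimming whose critical values do not depend on the sample size.

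*AMS Subject Classification:* 62G10; 62E15; 60E15

## 1. Introduction

Consider independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ with continuous distribution functions $F$ and $G$. We wish to test $H_0:F=G$ against the alternative that the $Y$'s are stochastically larger. Šidák and Vondráček [1] added the number of $X$'s below all the $Y$'s to the number of $Y$'s above all the $X$'s. Tukey [2] popularized a variant, largely because its critical values hardly depend on the sample sizes.

A single outlier can ruin such a count. Stoimenova and Balakrishnan [3] therefore moved the thresholds inwards and used the sum of

$$A_s=\#\{j:Y_j>X_{(m-s)}\},\qquad B_r=\#\{i:X_i<Y_{(r+1)}\},$$

where $0\le s<m$ and $0\le r<n$. They expressed the null distribution as a double sum, tabulated critical values, and proposed a negative binomial approximation for $m/n\to1$.

In this paper we ask whether the negative binomial law always errs on the safe side. The limit treats $A_s$ and $B_r$ as independent. In finite samples a large $B_r$ uses up $X$'s and so favours a large $A_s$, which works against the usual gain from sampling without replacement. We show that the answer is nevertheless affirmative, however unbalanced the samples or the thresholds. For $m=n$ we also show how to calibrate the test when the thresholds are chosen after seeing the data.

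For $B_r$ alone, the question amounts to comparing hypergeometric and binomial tails, as in Uhlmann [4]; see also Hoeffding [5]. The analogous question for the Kolmogorov–Smirnov statistics was studied by Wei and Dudley [6] and Greene and Wellner [7]. Neave [8] modified Tukey's test by discarding one observation chosen from the data, and precedence statistics at successive thresholds were combined in [9]. We know of no earlier comparison of this kind for $A_s+B_r$ with general $r$ and $s$.

Section 2 defines the statistics. Section 3 gives the bounds for fixed thresholds, and Section 4 treats all thresholds at once. Section 5 discusses their scope and their relation to earlier work. All the theorems are proved in the Appendix.

## 2. The test statistics

Put $N=m+n$, $R=r+1$, $S=s+1$ and

$$V=A_s+B_r.$$

The choice in [3] is $s=[\rho m]$ and $r=[\rho n]$ for a trimming proportion $\rho$. We allow any $r$ and $s$.

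If $Y_{(r+1)}<X_{(m-s)}$, then $V\le N-r-s-2$. Otherwise we say that the thresholds *cross*, and then $V\ge N-r-s$. The statistic

$$\widetilde V=\min(V,\;N-r-s-1)$$

pools the crossing outcomes into one largest value and changes nothing else. Any critical value $c\le N-r-s-1$ gives the same test for $V$ and for $\widetilde V$.

When $m=n$ and $r=s$, we write $V_r$ and $\widetilde V_r$. For an integer $k\ge3$, fixed in advance, we also propose

$$W_k=\max_{0\le r<n}\,(\widetilde V_r-kr).$$

This statistic selects the amount of trimming from the data, at a cost of $k$ counts per step.

**Example 1.** For the insulating fluid data in [3, Example 1], we have $m=n=10$, $V_0=8$ and $V_1=10$. Since $\widetilde V_r-4r\le19-6r\le 7$ for $r\ge2$, we get $W_4=8$.

## 3. Null distribution

From now on $H_0$ is assumed, and $P_{m,n}$ indicates the sample sizes.

### 3.1. Comparison with the limit

Let $p=m/N$ and $q=1-p$. Let $B^*$ and $A^*$ be independent, with

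$$P(B^*=a)=\binom{a+r}{a}p^aq^{R},\qquad P(A^*=b)=\binom{b+s}{b}q^bp^{S}$$

for $a,b\ge0$. Define

$$Q_c(p)=P(A^*+B^*\ge c),\qquad \mu=E(A^*+B^*)=\frac{Rp}{q}+\frac{Sq}{p}.$$

**Theorem 3.1.** *Let $0\le s<m$ and $0\le r<n$, and let $c$ be an integer with*

$$\mu+1\le c\le N-r-s-1. \tag{1}$$

*If $m'/n'=m/n$ and $m'\ge m$, then, with $r$ and $s$ unchanged,*

$$P_{m,n}(V\ge c)\le P_{m',n'}(V\ge c)\le Q_c(p). \tag{2}$$

*The middle term tends to $Q_c(p)$ as $m'\to\infty$. The bound by $Q_c(p)$ fails in general if $\mu+1$ in (1) is replaced by $\mu+1-\varepsilon$, for any $\varepsilon>0$.*

### 3.2. Critical values

Let $c_\alpha$ be the least integer $c$ with $Q_c(p)\le\alpha$. It depends on the sample sizes only through their ratio. At the usual levels, the lower restriction in (1) holds automatically.

**Theorem 3.2.** *If $0<\alpha<1/(2e)=0.1839\ldots$, then for all $m,n,r,s$,*

$$P_{m,n}(\widetilde V\ge c_\alpha)\le\alpha .$$

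*For given $r$, $s$ and $m/n$, no smaller integer critical value has this property for all sample sizes.*

**Example 2.** Let $m=2n$ and $r=s=0$. Then $Q_8=0.0520$ and $Q_9=0.0347$, so $c_{0.05}=9$. Table 1 shows the exact levels rising to their limit.

*Table 1. Exact levels for $m=2n$ and $r=s=0$.*

| $n$ | 4 | 6 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|
| $P(V\ge9)$ | 0.0081 | 0.0133 | 0.0205 | 0.0272 | 0.0347 |

### 3.3. Equal sample sizes

For $m=n$ and $r=s$, the bound $Q_c(1/2)$ is the $p$-value of a sign test. Both restrictions in (1) can then be dropped precisely when the trimming proportion is below one half.

**Theorem 3.3.** *Let $m=n$ and $r=s$. The inequality*

$$P(V_r\ge c)\le P\{\mathrm{Bin}(c+2r+1,\tfrac12)\ge c\} \tag{3}$$

*holds for every integer $c\ge0$ if and only if $r<n/2$.*

Thus rejecting for $V_r\ge 7,10,13,16$ when $r=0,1,2,3$, respectively, gives a test of level at most 5% for every $n>2r$.

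## 4. Data-driven thresholds

Throughout this section $m=n$.

### 4.1. Joint distribution

Toss a fair coin repeatedly, and let $V_r^*$ be the number of heads before the $(2r+2)$-th tail. Then $V_r^*=\xi_0+\dots+\xi_r$, where the $\xi_i$ are independent and $P(\xi_i\ge g)=(g+2)2^{-g-1}$ for $g\ge0$.

**Theorem 4.1.** *For every $n$, the two sequences can be constructed on one probability space so that, with $\widetilde V_{-1}=0$,*

$$\widetilde V_r-\widetilde V_{r-1}\le\xi_r\qquad(0\le r<n).$$

*Consequently, for any boundary $c_0,c_1,\dots$,*

$$\sup_n P_{n,n}(\widetilde V_r\ge c_r\text{ for some }r<n)=P(V_r^*\ge c_r\text{ for some }r\ge 0). \tag{4}$$

### 4.2. Critical values of the adaptive test

For a linear boundary, (4) has a closed form.

**Theorem 4.2.** *Let $k\ge3$, and let $\lambda_1\in(1,2)$ and $\lambda_2\in(2,\infty)$ be the roots of $\lambda^k(2-\lambda)^2=1$ in these intervals. For every integer $c\ge1$,*

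$$\sup_nP_{n,n}(W_k\ge c)=\frac{(\lambda_2-1)\lambda_1^{-c}-(\lambda_1-1)\lambda_2^{-c}}{\lambda_2-\lambda_1}. \tag{5}$$

For $k=3$ the roots are approximately $1.3894$ and $2.2888$. For $k=4$ they are the golden ratio and approximately $2.2056$.

*Table 2. Critical values of $W_k$, valid for all $n$, with the supremum (5) in parentheses.*

| | 5% | 1% | 0.1% |
|---|---|---|---|
| $k=3$ | 11 (0.0384) | 16 (0.0074) | 23 (0.00074) |
| $k=4$ | 8 (0.0418) | 12 (0.0063) | 16 (0.00093) |

In particular, one may reject at the 5% level whenever $\widetilde V_r\ge8+4r$ for some $r$. This happens in Example 1.

## 5. Discussion

### 5.1. Remark on the scope of the bounds

By Theorem 3.3, the pooling cannot be omitted from Theorem 4.1. Whether the upper restriction in (1) is needed for the inequality $P_{m,n}(V\ge c)\le Q_c(p)$ is left open outside the case $m=n$, $r=s$. This affects a test only when $c_\alpha\ge N-r-s$, that is, when rejection would require the thresholds to cross. We also have no analogue of Theorem 4.1 for $m\ne n$.

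### 5.2. Outliers

Changing at most $j$ observations in each sample changes $W_k$ by at most $(k+2)j$. To see this, mark the altered data by primes. If $r+j<n$, then $Y'_{(r+j+1)}\ge Y_{(r+1)}$, so $B'_{r+j}\ge B_r-j$. The same holds for the exceedances, whence $\widetilde V'_{r+j}\ge\widetilde V_r-2j$. If $r+j\ge n$, then $\widetilde V_r<2j$, while $W_k'\ge0$. Thus $W'_k\ge W_k-(k+2)j$, and the two data sets can be interchanged. The number of outliers therefore need not be guessed in advance.

**Example 3.** For the contaminated normal samples in [3, Example 3], with $m=n=100$, the reported values of $V_r$ at $r=0,5,\dots,25$ are $1,19,33,66,82,96$. The conclusion there depends on the choice of $r$. We have $W_3\ge82-60=22$, so (5) gives a $p$-value below $0.0011$ that accounts for the search over all $r$.

### 5.3. Comparative comments

In the Appendix, $P(V\ge c)$ is written as the expectation of a function $T(h,K-h)$ of a hypergeometric count $h$. Its binomial expectation is $Q_c(p)$. For $r=s=0$ the function is $1/\binom Kh$, which is convex, so the bound by $Q_c(p)$ then follows from Hoeffding's convex ordering [5, Theorem 4]. Once there is any trimming, the function is not convex, since it equals 1 for $h\le s$ and for $h\ge K-r$, and is smaller in between. Our proof uses a local convexity property instead.

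For $m=n$, the two-sided Kolmogorov–Smirnov statistic obeys the bound $2e^{-2t^2}$ for all $t$ exactly when $n\ge458$ [6]. The one-sided statistic exceeds its limiting tail somewhere for every $n$ [7]. Those proofs concern equal sample sizes and rely partly on computation. Theorem 3.1 covers all sample sizes and needs no numerical verification.

## References

1. Šidák Z, Vondráček J. A simple non-parametric test of the difference in location of two populations (in Czech). *Apl Mat.* 1957;2:215–221.
2. Tukey JW. A quick, compact, two-sample test to Duckworth's specifications. *Technometrics.* 1959;1:31–48.
3. Stoimenova E, Balakrishnan N. Šidák-type tests for the two-sample problem based on precedence and exceedance statistics. *Statistics.* 2017;51:247–264. arXiv:1610.09502.
4. Uhlmann W. Vergleich der hypergeometrischen mit der Binomial-Verteilung. *Metrika.* 1966;10:145–158.
5. Hoeffding W. Probability inequalities for sums of bounded random variables. *J Amer Statist Assoc.* 1963;58:13–30.
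6. Wei F, Dudley RM. Two-sample Dvoretzky–Kiefer–Wolfowitz inequalities. *Statist Probab Lett.* 2012;82:636–644.
7. Greene E, Wellner JA. Finite sampling inequalities: an application to two-sample Kolmogorov–Smirnov statistics. arXiv:1502.00342.
8. Neave HR. A development of Tukey's quick test of location. *J Amer Statist Assoc.* 1966;61:949–964.
9. Balakrishnan N, Gouet R, López FJ, Sanz G. Sequential precedence tests. *Statistics.* 2015;49.
10. Farin G. *Curves and Surfaces for CAGD.* 5th ed. Morgan Kaufmann; 2002.
11. Stein C. *Approximate Computation of Expectations.* IMS; 1986.
12. Lovász L, Vempala S. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms.* 2007;30:307–358.
13. Stanley RP. Log-concave and unimodal sequences in algebra, combinatorics, and geometry. *Ann New York Acad Sci.* 1989;576:500–535.

## Appendix. Proofs of Theorems

### Proof of Theorem 3.1

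We use two standard devices: degree elevation of Bernstein polynomials [10], and summation by parts as in Stein's method [11].

**Step 1: a sequential description.** Fix $r,s$ and $c\ge1$, and put $K=c+r+s+1$. Read a sequence of letters X and Y up to the $R$-th Y, scoring one for each X. Then continue until $S$ further X's have appeared, scoring one for each Y. Whether the score reaches $c$ is decided by the first $K$ letters.

For $j,l\ge0$ with $j+l\ge K$, let $T(j,l)$ be the probability of reaching $c$ for a uniformly random arrangement of $j$ X's and $l$ Y's. For independent letters with $P(\mathrm X)=p$, the probability is $Q_c(p)$. Hence, identically in $p$,

$$Q_c(p)=\sum_{j=0}^N\binom Njp^jq^{N-j}\,T(j,N-j),\qquad N\ge K. \tag{A1}$$

Now read the labels of the ordered pooled sample upwards until the $R$-th Y, and then read the remaining ones downwards from the top. Each new position is determined by the letters already seen, so the resulting arrangement is uniform. Therefore

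$$P_{m,n}(V\ge c)=T(m,n)\qquad\text{if }K\le N. \tag{A2}$$

The condition $K\le N$ is the upper restriction in (1).

**Step 2: second differences.** Differentiating the negative binomial tails, which are incomplete beta functions, gives

$$pq\frac{d}{dp}P(B^*\ge a)=aP(B^*=a),\qquad pq\frac{d}{dp}P(A^*\ge b)=-bP(A^*=b).$$

By independence and the product rule,

$$Q_c'(p)=\sum_{a+b=c}(a-b)\binom{a+r}a\binom{b+s}bp^{a+s}q^{b+r}. \tag{A3}$$

In this step and the next, $m$ and $n$ are any positive integers with $N=m+n\ge K$. For $a+b=c$, put

$$x=m-s-a,\qquad y=n-r-b,\qquad M=x+y=N-K+1,$$

$$\Delta=a-b,\qquad Z=my-nx=n(a+s)-m(b+r),\qquad \pi_a=\binom{a+r}a\binom{b+s}b\binom Mx .$$

Sums over $a$ run over the interval on which $a,b,x,y\ge0$.

Differentiate (A3) and multiply by $(p+q)^{M-1}=1$. The coefficient of $p^{m-1}q^{n-1}$ in the resulting form of degree $N-2$ is

$$\frac1M\sum_a\pi_a\Delta\{(a+s)y-(b+r)x\}=\frac1M\sum_a\pi_a\Delta Z.$$

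Comparing this with the second derivative of (A1), we obtain

$$N(N-1)\binom{N-2}{m-1}\{T(m+1,n-1)-2T(m,n)+T(m-1,n+1)\}=\frac1M\sum_a\pi_a\Delta Z. \tag{A4}$$

**Step 3: local convexity.** We claim that (A4) is nonnegative whenever

$$c\ge1+\frac{Rm}{n+1}+\frac{Sn}{m+1}. \tag{A5}$$

The interchange $(m,s,a,x)\leftrightarrow(n,r,b,y)$ preserves (A5) and the weights $\pi_a$, and reverses the signs of $\Delta$ and $Z$. It therefore suffices to prove $\sum^+\pi_a\Delta Z\ge0$, where $\sum^+$ runs over the terms with $\Delta>0$.

Put

$$u=\frac{m+1}{N+2},\qquad v=\frac{n+1}{N+2},\qquad \theta=\frac R{n+1}+\frac S{m+1},\qquad \delta=c-\frac{Ru}v-\frac{Sv}u.$$

Condition (A5) says that $\delta\ge1-\theta$. Also

$$M+\delta=N+2-R/v-S/u=(N+2)(1-\theta).$$

Since $b+y=n+1-R$, it follows that

$$\delta\ge\frac{M}{N+1}>0,\qquad b+y=v(M+\delta+S/u)\ge v\max(M,S). \tag{A6}$$

Let $z=uy-vx=v(a+S)-u(b+R)$. Then $x=uM-z$ and $y=vM+z$, so

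$$Z=Nz+\frac{M(m-n)}{N+2}. \tag{A7}$$

Next define

$$U=(a+R)bx,\qquad D=a(b+S)y,\qquad \Lambda=M(ua+vb)+(a+R)b+a(b+S)>0.$$

Direct expansion, using $u+v=1$, gives

$$u(a+R)b-va(b+S)=uv\delta\Delta-(ua+vb)z.$$

Substituting for $x$ and $y$ in $U-D$, we find

$$z\Lambda=D-U+Muv\delta\Delta. \tag{A8}$$

Since $M+c+R+S=N+2$, we also have

$$2\Lambda=c(N+2)+\{M(u-v)+S-R\}\Delta-\Delta^2, \tag{A9}$$

$$\Lambda=\Delta(Mu+S+b)+b(N+2). \tag{A10}$$

The weights satisfy $\pi_aU_a=\pi_{a+1}D_{a+1}$, and $U$ vanishes at the upper end of the range. Hence, for nonnegative sequences $g$ and $h$ with $g_a\le h_{a+1}$,

$${\sum}^+\pi_a(h_aD_a-g_aU_a)\ge0. \tag{A11}$$

*Case 1: $m\ge n$.* By (A9), $\Lambda/\Delta$ decreases in $\Delta>0$. We may thus take $g=h=\Delta/\Lambda$ in (A11). With (A8), this gives $\sum^+\pi_a\Delta z\ge0$. The claim follows because $Z\ge Nz$ by (A7).

*Case 2: $m<n$ and $r\le s$.* Here $Z=n(a+s)-m(b+r)\ge0$ whenever $a>b$.

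*Case 3: $m<n$ and $r>s$.* By (A9), $\Lambda$ itself decreases in $\Delta>0$. Since $\Delta$ moves in steps of 2, we may take $g=(\Delta+1)/\Lambda$ and $h=(\Delta-1)/\Lambda$ in (A11). With (A8), this gives

$${\sum}^+\pi_a\Delta z\ \ge\ {\sum}^+\pi_a\frac{U+D+Muv\delta\Delta^2}{\Lambda}.$$

Now $U+D\ge a(bM+Sy)$, and (A6) yields $bM+Sy\ge\min(M,S)(b+y)\ge vMS$. As $a\ge\Delta$, we get $U+D\ge M\Delta\max(b,vS)$. In view of (A7), it remains to show that

$$\frac{\gamma\Lambda}{N+2}\le\max(b,vS)+uv\delta\Delta,\qquad\text{where }\gamma=\frac{n-m}N. \tag{A12}$$

Write $\tau=m/N$, so that $\gamma=1-2\tau$. We have $\gamma\le v$, because this is equivalent to $2(n-m)\le(m+1)N$. Also $\Delta\le a\le m$, so $\Delta/(N+2)\le\tau$. By (A10) and (A6),

$$\frac{\gamma\Lambda}{N+2}\le uv\delta\Delta+\tau vS+(1-2\tau)(1+\tau)b\le uv\delta\Delta+\tau vS+(1-\tau)b.$$

This proves (A12), and with it the claim.

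**Step 4: monotonicity.** Fix $p$, and let $c\ge\mu+1$. For $N\ge K$, let $f_N$ be the piecewise linear function on $[0,1]$ with knots $j/N$ and values $f_N(j/N)=T(j,N-j)$.

The last of $N+1$ letters does not affect whether the score reaches $c$. Conditioning on it gives

$$T(j,N+1-j)=\frac j{N+1}T(j-1,N+1-j)+\frac{N+1-j}{N+1}T(j,N-j),$$

where terms with zero coefficient are omitted. The right side equals $f_N(j/(N+1))$. Thus $f_{N+1}$ is the linear interpolant of $f_N$ at the points $j/(N+1)$.

If $p$ is one of these points, then $f_{N+1}(p)=f_N(p)$. Otherwise,

$$\frac j{N+1}<p<\frac{j+1}{N+1} \tag{A13}$$

for some $j$. The only possible knot of $f_N$ inside this interval is $j/N$, with $1\le j\le N-1$. Writing $l=N-j$, we have $p/q>j/(l+1)$ and $q/p>l/(j+1)$. Hence $c\ge\mu+1$ implies (A5) at $(j,l)$. By Step 3, $f_N$ is convex on the interval, and so $f_{N+1}(p)\ge f_N(p)$. Together with (A2), this proves the first inequality in (2).

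By (A1) and the uniqueness of Bernstein coefficients, $T(m,n)$ is obtained from the polynomial $Q_c$ by replacing each power $p^i$ with $\binom mi/\binom Ni$. For fixed $p=m/N$, it follows that

$$T(m,n)=Q_c(p)-\frac{pq}{2N}Q_c''(p)+O(N^{-2}). \tag{A14}$$

This gives the stated limit, and hence the second inequality in (2).

**Step 5: sharpness.** For integers $d\ge3$ and $\ell\ge1$, take

$$p=\frac1{d+1},\qquad s=0,\qquad r=d\ell+1,\qquad c=\ell+d+1.$$

Then $c=\mu+1-2/d$ and $qc-pr=d-p$. Differentiating (A3) gives

$$\frac{p^2q^2Q_c''(p)}{c\,P(B^*=c)}=\sum_{b=0}^c\Big(1-\frac{2b}c\Big)(d-p-b)\,pq^b\,\frac{P(B^*=c-b)}{P(B^*=c)} .$$

Consider the ratio

$$\frac{P(B^*=a-1)}{P(B^*=a)}=\frac{(d+1)a}{a+d\ell+1}.$$

It is below 1 for $a\le\ell$ and never exceeds $d+1$. It tends to 1 as $\ell\to\infty$ with $a-\ell$ fixed. The last factor in the sum is therefore at most $(d+1)^{d+1}$, and it tends to 1 for each $b$.

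By dominated convergence, the sum tends to $d-p-q/p=-p$. So $Q_c''(p)<0$ for large $\ell$. For such an $\ell$, (A14) gives $P_{m,dm}(V\ge c)>Q_c(p)$ for all large $m$. Taking $2/d\le\varepsilon$ completes the proof. ∎

### Proof of Theorem 3.2

Below, the symbols $\Gamma_a,\Gamma_b',\dots$ within a probability denote independent gamma variables with the indicated shapes and unit scale. Since negative binomial laws are gamma mixtures of Poisson laws,

$$Q_c(p)=P\Big(\frac pq\Gamma_R+\frac qp\Gamma_S'-\Gamma_c''\ge0\Big). \tag{A15}$$

A random variable with a log-concave density is at least its mean with probability at least $1/e$. This is Grünbaum's inequality; see [12]. The variable in (A15) has a log-concave density and mean $\mu-c$. Hence $Q_{[\mu]}(p)\ge1/e$, where $[\mu]\ge2$ is the integer part of $\mu$.

Next, $A^*+B^*$ is a sum of independent geometric variables, one of which, say $J$, has ratio $\max(p,q)\ge\frac12$. Since $P(J\ge i+1)\ge\frac12P(J\ge i)$ for every integer $i$, we get $Q_{[\mu]+1}(p)\ge1/(2e)>\alpha$. Thus $c_\alpha>\mu+1$.

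If $c_\alpha\le N-r-s-1$, Theorem 3.1 applies. Otherwise $P(\widetilde V\ge c_\alpha)=0$. The minimality of $c_\alpha$ follows from (A14). ∎

### Proof of Theorem 3.3

By (A15), the right side of (3) equals $Q_c(1/2)=P(\Gamma_c<\Gamma'_{2R})$ for $c\ge1$. The cases $c=0$ and $c>2n$ are trivial. Put $t=n-r$.

First let $1\le c\le2t-1$. In Step 4 above with $p=1/2$, (A13) forces $j=l$. At such a point $Z=j\Delta$, so (A4) is nonnegative with no condition on $c$. Step 4 then gives (3).

Now suppose $r<n/2$, so that $t\ge R$. Let $c=2t+j$ with $0\le j\le2r$, and put $\beta=R-j/2$. We show that

$$P(V_r\ge c)\le P(\Gamma_t\Gamma_t'<\Gamma_\beta''\Gamma_\beta''')\le P(\Gamma_{2t}<\Gamma'_{2\beta})\le P(\Gamma_{c}<\Gamma'_{2R}). \tag{A16}$$

*First inequality.* The quantity $2n-V_r$ is the statistic $V_{t-1}$ with the samples interchanged. Hence $P(V_r\ge c)=P(V_{t-1}<c')$, where $c'=2r+1-j$. Apply Step 1 with both threshold indices equal to $t-1$ and with target score $c'$, so that $K=2n-j$. Conditioning on the number $H$ of X's among the first $K$ letters gives

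$$P(V_r\ge c)=E\{1-T(H,K-H)\}.$$

For $h+h'=K$, the quantity $1-T(h,h')$ vanishes unless $h,h'\ge t$. In that case, by (A2), it is the probability that the thresholds do not cross in samples of sizes $h$ and $h'$. Uniform order statistics are beta distributed, so this probability is

$$P(\Gamma_t\Gamma_t'<\Gamma''_{h-t+1}\Gamma'''_{h'-t+1}).$$

The last two shapes have the form $\beta+d$ and $\beta-d$. The product of these two variables is distributed as $\Gamma_{2\beta}^2\,\eta(1-\eta)$, with an independent $\eta\sim\mathrm{Beta}(\beta+d,\beta-d)$. Relative to the case $d=0$, the density of $\max(\eta,1-\eta)$ at $w$ is proportional to $\cosh\{d\log(w/(1-w))\}$, which is nondecreasing on $(\frac12,1)$. The product is therefore stochastically largest at $d=0$, as required.

*Second inequality.* Let $\eta_1,\eta_2\sim\mathrm{Beta}(t,\beta)$ and $\omega\sim\mathrm{Beta}(t+\beta,t+\beta)$ be independent. Since a gamma ratio is independent of the corresponding sum, the inequality reads

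$$P(\eta_1+\eta_2<1)\le P\{\omega\eta_1+(1-\omega)\eta_2<\tfrac12\}. \tag{A17}$$

We use the Neyman–Pearson argument. For fixed $\omega$, each of the two events contains exactly one point of almost every pair $(w_1,w_2)$, $(1-w_1,1-w_2)$. The ratio of the joint densities at these points is

$$\left\{\frac{w_1w_2}{(1-w_1)(1-w_2)}\right\}^{t-\beta}.$$

As $t\ge\beta$, it is at most 1 when $w_1+w_2<1$. The left event thus always selects the point of smaller density, which proves (A17). For $t<\beta$, the same argument gives the strict reverse inequality.

*Third inequality.* For integers $i\ge l\ge1$, let $J\sim\mathrm{Bin}(i+l-1,\frac12)$. Then $P(\Gamma_i<\Gamma'_l)=P(J\ge i)$, and adding two tosses gives

$$P(\Gamma_{i+1}<\Gamma'_{l+1})-P(\Gamma_i<\Gamma'_l)=\tfrac14\{P(J=i-1)-P(J=i)\}\ge0.$$

Applying this $j$ times, starting from $(2t,2\beta)$, completes (A16).

Finally, let $r\ge n/2$, so that $t<R$. The event $V_r\ge2t$ is the crossing event, whose probability is $P(\Gamma_t\Gamma'_t<\Gamma''_R\Gamma'''_R)$. By the strict reverse of (A17), this exceeds $P(\Gamma_{2t}<\Gamma'_{2R})$. So (3) fails at $c=2t$. ∎

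### Proof of Theorem 4.1

We first show that, for every integer $g\ge1$,

$$P(\widetilde V_r-\widetilde V_{r-1}\ge g\mid\widetilde V_0,\dots,\widetilde V_{r-1})\le(g+2)2^{-g-1}. \tag{A18}$$

If the thresholds have crossed at stage $r-1$, which can be read from $\widetilde V_{r-1}$, the increment is negative. Otherwise the past specifies the increments $g_i=V_i-V_{i-1}$ for $i<r$, where $V_{-1}=0$.

The word of ordered labels then begins with $r$ blocks of the form $\mathrm X^a\mathrm Y$ and ends with $r$ blocks of the form $\mathrm X\mathrm Y^b$. The $i$-th pair of blocks, counted from the outside starting at $i=0$, has $a+b=g_i$. Between them lie $L=2n-2r-V_{r-1}\ge0$ letters, and

$$\widetilde V_r-\widetilde V_{r-1}=\min(V_r-V_{r-1},\,L-1).$$

We may thus assume $g\le L-1$.

Give X the weight $w$ and Y the weight $w^{-1}$. Put

$$\chi_i=w^i+w^{i-2}+\dots+w^{-i},\qquad \Psi=\prod_{i<r}\chi_{g_i},$$

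and write $\langle\cdot\rangle$ for the constant term. We use the Clebsch–Gordan rule

$$\chi_i\chi_j=\chi_{i+j}+\chi_{i+j-2}+\dots+\chi_{|i-j|}, \tag{A19}$$

a familiar source of unimodality results [13].

The number of words compatible with the past is $\langle\Psi\chi_1^L\rangle$. For $0\le i\le L-2$, exactly $\langle\Psi\chi_i\chi_1^{L-i-2}\rangle$ of them have $V_r-V_{r-1}=i$. The relation $\chi_1\chi_{i+1}=\chi_i+\chi_{i+2}$ gives, by induction,

$$\chi_1^L-\sum_{i=0}^{g-1}\chi_i\chi_1^{L-i-2}=\chi_{g+1}\chi_1^{L-g-1}.$$

With $\Theta=\Psi\chi_1^{L-g-1}$, the left side of (A18) is therefore $\langle\Theta\chi_{g+1}\rangle/\langle\Theta\chi_1^{g+1}\rangle$.

By (A19), $\Theta$ is a nonnegative combination of the $\chi_i$. Also $\langle\chi_i\chi_j\rangle$ equals $\min(i,j)+1$ if $i-j$ is even, and 0 otherwise. Hence $\langle\Theta\chi_j\rangle/(j+1)$ is nonincreasing along indices $j$ of a given parity.

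Again by (A19), $\chi_1^{g+1}=\sum_j\kappa_j\chi_j$ with $\kappa_j\ge0$, where $j\le g+1$ has the parity of $g+1$. Setting $w=1$ shows that $\sum_j\kappa_j(j+1)=2^{g+1}$. Consequently,

$$\langle\Theta\chi_1^{g+1}\rangle\ge\frac{2^{g+1}}{g+2}\langle\Theta\chi_{g+1}\rangle,$$

which is (A18).

To obtain the coupling, take independent uniform variables, one for each $r$. Apply to the $r$-th of them both the conditional quantile function of $\widetilde V_r-\widetilde V_{r-1}$ and the quantile function of $\xi_r$. This also proves "$\le$" in (4).

For the reverse inequality, note that any fixed number of labels at the two ends converge in distribution to independent fair letters as $n\to\infty$. For each fixed $r_0$, the vector $(\widetilde V_r)_{r\le r_0}$ therefore converges in distribution to $(V_r^*)_{r\le r_0}$. Both are integer-valued, so letting $n\to\infty$ and then $r_0\to\infty$ gives "$\ge$" in (4). ∎

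### Proof of Theorem 4.2

The function $k\log\lambda+2\log|2-\lambda|$ is strictly concave on $(0,2)$, vanishes at 1 with slope $k-2>0$, and tends to $-\infty$ at 2. On $(2,\infty)$ it increases from $-\infty$ to $\infty$. Thus $\lambda_1$ and $\lambda_2$ exist and are unique.

By (4), we must find the probability that $V_r^*\ge c+kr$ for some $r$. After $h$ heads and $t$ tails, put $d=c+k[t/2]-h$, and let $i\in\{0,1\}$ be the parity of $t$. Since $d$ decreases only by unit steps, the event occurs exactly when $d$ reaches 0.

The chain $(d,i)$ starts at $(c,0)$. A head takes it to $(d-1,i)$. A tail takes $(d,0)$ to $(d,1)$, and $(d,1)$ to $(d+k,0)$. If $\lambda^k(2-\lambda)^2=1$, substitution shows that $\lambda^{-d}(2-\lambda)^i$ is harmonic for this chain. Hence so is

$$f(d,i)=\frac{(\lambda_2-1)\lambda_1^{-d}(2-\lambda_1)^i-(\lambda_1-1)\lambda_2^{-d}(2-\lambda_2)^i}{\lambda_2-\lambda_1}.$$

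This function is bounded on $d\ge0$, tends to 0 as $d\to\infty$, and satisfies $f(0,0)=f(0,1)=1$. Since $k>2$, the strong law of large numbers gives $d\to\infty$ almost surely for the unstopped chain.

The martingale $f(d,i)$, stopped when $d=0$, is thus bounded and converges to the indicator of reaching 0. The required probability is $f(c,0)$, which is (5). ∎
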